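\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Dm}{\nabla^{(m)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{One Score Tensor Determines the Distribution:\\ Identifiability and Stability beyond Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order score functions $\Sc_m=(-1)^m\Dm p/p$ are tensor-valued features that can be pre-trained on unlabeled data. We ask whether a single such tensor determines the density $p$. In dimension $d\ge2$ we prove that it does, for every order $m$, and that the $m$-th order Stein identity characterizes $p$ among all probability measures. On the line this is true exactly when $m\le2$: for every $m\ge3$ we construct two smooth, exponentially decaying densities with the same $m$-th order score. We then prove stability for $d\ge2$. At order two, the weighted score error dominates the Fisher divergence with the sharp constant $d-1$, without any convexity or isoperimetric assumption. At higher orders no such universal inequality holds, but we obtain a dimension-free one for smooth strongly log-concave data and models with Lipschitz score. Thus, higher-order score matching has the correct unique minimizer for multivariate inputs, although it can fail to have one for scalar inputs.
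\end{abstract}

\section{Introduction}

A feature that is learnt before the task is known should retain what the unlabeled data say about the input. The ordinary score $\nabla\log p$ loses nothing, since integrating it returns the density. This fact is behind the consistency of score matching \citep{Hyv} and the use of Stein's identity to characterize distributions.

\citet{JSA} introduced the tensor-valued features
\[
\Sc_m^p(x)=(-1)^m\frac{\Dm p(x)}{p(x)}
\]
and proved the higher-order Stein identity
\begin{equation}\label{eq:stein}
\E\big[G(x)\,\Sc^p_m(x)\big]=\E\big[\Dm G(x)\big],\qquad x\sim p.
\end{equation}
Applications often rest on one order, such as $m=3$ for training neural networks \citep{JSA2}. To pre-train the features, \citet{JSA} suggest fitting a model $q$ by minimizing
\begin{equation}\label{eq:Dm}
D_m(p\|q):=\E_p\|\Sc_m^p-\Sc_m^q\|^2 ,
\end{equation}
which is the Fisher divergence when $m=1$.

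For $m\ge2$, the density can no longer be recovered by integration. It is one solution of a differential equation of order $m$, and there may be others. Can two distributions have the same features? Does a small value of $D_m$ say anything about the lower-order scores? Can features trained on one distribution remain valid for another? We answer these questions in this paper.

\subsection{Summary of Results}

The first question has the following answer for smooth positive densities on $\R^d$.
\begin{center}
\begin{tabular}{c|cc}
Does $\Sc_m^p$ always determine $p$? & $m\le2$ & $m\ge3$\\\hline
$d=1$ & yes & no\\
$d\ge2$ & yes & yes
\end{tabular}
\end{center}
The positive answers (Theorem~\ref{thm:main}) need no analyticity, genericity or moment assumptions. They also cover densities that vanish smoothly at the boundary of a connected support. The negative answer (Theorem~\ref{thm:line}) holds even for densities whose scores of all orders are bounded.

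\paragraph{Is the determination stable?}
For $d\ge2$ and every positive $p$, the divergence $D_m$ controls the truncated errors of all lower-order scores on compact sets (Theorem~\ref{thm:local}). At order two we obtain the global inequality
\[
(d-1)\,D_1(p\|q)\le \E_p\big[|x|^2\,\|\Sc_2^p-\Sc_2^q\|^2\big]
\]
whenever the left side is finite, and $d-1$ is the best constant (Theorem~\ref{thm:two}). For $m\ge3$ we prove $D_1\le C D_m$ for smooth strongly log-concave data and models with Lipschitz score, where $C$ does not depend on $d$ (Theorem~\ref{thm:free}). Some condition on the model is needed there, even for Gaussian data (Proposition~\ref{prop:fail}).

\paragraph{Consequence for self-taught learning:}
Tensor methods work because \eqref{eq:stein} sends a ridge function $g(u^\top x)$ to a multiple of $u^{\otimes m}$. First-order features can keep this property under a change of input distribution. For $d,m\ge2$, features that are nonzero on a dense set lose it under every smooth change (Theorem~\ref{thm:transfer}).

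\subsection{Related Work}

\paragraph{Score matching:}
\citet{Lyu} calls an operator $\mathcal L$ \emph{complete} if $\mathcal Lp/p$ determines $p$, and verifies this for the gradient and for marginalization. Our table decides completeness of $\Dm$. \citet{KHR} and \citet{QR} relate the efficiency of first-order losses to isoperimetry. \citet{Meng} estimate higher derivatives of $\log p$ by denoising, and \citet{Liang} gives rates for estimating $p^{(m)}/p$ on the line. These two works estimate a higher-order score, whereas we study its inversion.

\paragraph{Stein characterizations:}
First-order characterizations of multivariate densities are well developed; see \citet{MRRS}. For the univariate Gaussian, \eqref{eq:stein} corresponds to the operator $\partial^m-H_m$ of \citet{GR}, where $H_m$ is the Hermite polynomial. \citet{AGG} study when this and related operators characterize the Gaussian, and show that some other higher-order Gaussian Stein operators do not. We treat arbitrary targets, and our counterexamples are for the operator in \eqref{eq:stein} itself.

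\paragraph{Higher-order Fisher information:}
\citet{Bob} studies $\E_p|\Sc_m^p|^2$ on the line, together with a version relative to the Gaussian, and compares different orders. Our inequalities compare two densities, neither of which need be Gaussian, and they rely on having a second dimension.

\paragraph{Rigidity in geometry:}
Uniqueness at order two is essentially known. It is a form of ground-state uniqueness, and \citet{HPW} classify the manifolds on which $\nabla^{(2)}w=Aw$ has several solutions, using the Killing field $w_1\nabla w_2-w_2\nabla w_1$. The new cases of Theorem~\ref{thm:main} are the orders $m\ge3$. For them we borrow from the cylinder theorem of \citet{HN} the idea that a flat leaf cannot end, because a reciprocal curvature is affine along it. The proof of Theorem~\ref{thm:two} uses a radial multiplier, as in Pohozaev identities. The proof of Theorem~\ref{thm:line} uses the endpoint map of control theory.

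\section{Problem Formulation}

\paragraph{Input distribution:}
We work with the following class.

\begin{definition}
A probability density $p\in C^m(\R^d)$ is \emph{$m$-regular} if $\Omega=\{p>0\}$ is connected and all derivatives of $p$ of order less than $m$ vanish on $\partial\Omega$.
\end{definition}

Every positive $C^m$ density is $m$-regular. Connectedness is necessary, since reweighting the components of $\Omega$ changes no score function.

\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a tensor. For a second density $q$, put
\[
A^p:=\frac{\Dm p}{p},\qquad R:=A^q-A^p,\qquad v:=\nabla\log\frac qp .
\]
Then $D_m(p\|q)=\E_p\|R\|^2$ and $D_1(p\|q)=\E_p|v|^2$.

\paragraph{The score equation:}
The densities with the same $m$-th order score as $p$ are the normalized positive solutions of the linear system
\begin{equation}\label{eq:sys}
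\Dm w=A^p\,w\quad\text{on }\Omega .
\end{equation}

\section{Score Functions Determine the Input Distribution: Informal Results}

\begin{theorem}[Converse of the Stein identity, \emph{informal statement}]
For a multivariate input, $p$ is the only distribution under which the features $\Sc_m^p$ satisfy \eqref{eq:stein}. For a scalar input this can fail at every order $m\ge3$.
\end{theorem}

The formal versions are Theorems~\ref{thm:main} and~\ref{thm:line}. We explain here where the difference comes from.

\paragraph{Several dimensions:}
The recursion of \citet{JSA} reads $\Sc_{m+1}=\Sc_m\otimes\Sc_1-\nabla\Sc_m$, and its output is a symmetric tensor. If $p$ and $q$ share $\Sc_m$, then $\Sc_m\otimes v$ must be symmetric. Hence $\Sc_m$ has rank at most one wherever $v\ne0$. This can happen locally. We show, however, that if $\Sc_m$ and $v$ are both nonzero at a point, then the level set of $q/p$ through it contains a whole hyperplane, on which $p$ is a polynomial. This contradicts integrability.

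\paragraph{One dimension:}
A hyperplane is now a point, and the obstruction disappears. For $m\ge3$ we find a periodic coefficient for which \eqref{eq:sys} has two periodic solutions, one of them positive. We then perturb the coefficient so that both solutions shrink by the same factor over each period.

\section{Formal Statement of the Results}

All proofs are in Appendix~\ref{app}.

\subsection{Identifiability}

\begin{theorem}[Higher-order Stein characterization]\label{thm:main}
Let $p$ be $m$-regular, and suppose that $d\ge2$ or $m\le2$. If a probability measure $\nu$ on $\Omega$ satisfies
\[
\E_\nu[G\,\Sc^p_m]=\E_\nu[\Dm G]\qquad\text{for all }G\in C_c^\infty(\Omega),
\]
then $\nu$ has density $p$. In particular, $p$ is the only positive $C^m$ density on $\Omega$ with score $\Sc_m^p$. If $d\ge2$, then every $C^m$ solution of \eqref{eq:sys}, of any sign and growth, is a multiple of $p$.
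\end{theorem}

\begin{theorem}[Failure on the line]\label{thm:line}
For every $m\ge3$ there are positive $C^\infty$ densities $p\ne q$ on $\R$ with $\Sc^p_m=\Sc^q_m$. Both decay exponentially, and their score functions of every order are bounded.
\end{theorem}

\subsection{Transfer of features}

\begin{theorem}[Rank-one moments force the same input distribution]\label{thm:transfer}
Let $d,m\ge2$, and let $p$ be $m$-regular with $\Sc^p_m\neq0$ on a dense subset of $\Omega$. Let $q\in C^1(\Omega)$ be a density on $\Omega$ with $\E_q\|\Sc_m^p\|<\infty$. Suppose that $\E_q[g(u^\top x)\,\Sc^p_m(x)]$ is a multiple of $u^{\otimes m}$ for every unit vector $u$ and every bounded smooth $g$. Then $q=p$.
\end{theorem}

This is false for $m=1$. The standard Gaussian feature $\Sc_1^p(x)=x$ has the stated property under every spherically symmetric $q$ with finite mean, a fact familiar from \citet{LD}.

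\subsection{Stability}

In this subsection $d\ge2$, and $p,q$ are positive $C^m$ densities on $\R^d$.

\begin{theorem}[All densities, all orders]\label{thm:local}
For every compact set $K$ there is $C=C(p,m,K)$ such that, for all $q$ and all $1\le k<m$,
\[
\int_K p\,\min\{1,\|\Sc^p_k-\Sc_k^q\|^2\}\le C\,D_m(p\|q).
\]
Hence $D_m(p\|q_n)\to0$ implies $\Sc_k^{q_n}\to\Sc_k^p$ in $p$-probability for every $k\le m$.
\end{theorem}

\begin{theorem}[Sharp inequality at order two]\label{thm:two}
Let $m=2$, $x_0\in\R^d$, $\rho=|x-x_0|$ and $\beta\ge\frac34-\frac d2$. Whenever the left side is finite,
\[
(d-1)\,\E_p\big[\rho^\beta\,|\Sc^p_1-\Sc^q_1|^2\big]\le\E_p\big[\rho^{\beta+2}\,\|\Sc^p_2-\Sc_2^q\|^2\big].
\]
The constant $d-1$ is optimal for every such $\beta$.
\end{theorem}

The value $\beta=0$ is allowed for all $d\ge2$. For $d\ge6$ we may take $\beta=-2$, which makes the right side exactly $D_2$. If $p$ has covariance $\Sigma$ and $D_1<\infty$, taking $x_0$ to be the mean and applying Cauchy--Schwarz then gives
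\[
\big(\E_p|\Sc_1^p-\Sc_1^q|\big)^2\le\frac{\tr\Sigma}{d-1}\,D_2(p\|q).
\]

\begin{theorem}[Dimension-free inequality at higher orders]\label{thm:free}
Let $m\ge3$, $\kappa\geq1$ and $p=e^{-f}$ with $f\in C^{m+1}$. Suppose that every $2\times2$ principal submatrix of $\nabla^{(2)}f$ is at least $\kappa^{-1}I$, and that all partial derivatives of $f$ of orders $2,\dots,m+1$ are bounded by $\kappa$ in absolute value. There is $C=C(m,\kappa)$ such that, for all $q$,
\[
\sum_{i=1}^d\E_p\min\{1,v_i^2\}\le C\,D_m(p\|q).
\]
If also $|\partial_i\partial_j\log q|\le\kappa$ for all $i,j$, then $D_1(p\|q)\le C\,D_m(p\|q)$.
\end{theorem}

The constant comes partly from a compactness argument in the plane and is not explicit. When $q$ satisfies a log-Sobolev inequality, a bound on $D_1$ gives a bound on the KL divergence as usual. The last result shows that the truncation in Theorem~\ref{thm:free} is needed for general $q$, and that Theorem~\ref{thm:two} has no analogue for $m\ge3$.

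\begin{proposition}\label{prop:fail}
Let $m\ge3$ and let $p$ be standard Gaussian. There are smooth positive densities $q_n$, with $D_1(p\|q_n)<\infty$, such that $\E_p|\Sc_1^p-\Sc_1^{q_n}|\to\infty$ while $\E_p[(1+|x|)^N\|\Sc^p_m-\Sc_m^{q_n}\|^2]\to0$ for every $N$.
\end{proposition}

\appendix
\section{Proof of Theorems}\label{app}

Lemmas~\ref{lem:ucp} and~\ref{lem:key} are stated and proved in Appendix~\ref{app:aux}. We also use the following identity. For $r\in C^1$, $p\in C^m$ and a multi-index $\alpha$ with $|\alpha|=m-1$,
\begin{equation}\label{eq:curl}
\partial_j(r\,\partial_i\partial^\alpha p)-\partial_i(r\,\partial_j\partial^\alpha p)
=\partial_jr\;\partial_i\partial^\alpha p-\partial_ir\;\partial_j\partial^\alpha p
\end{equation}
in the sense of distributions, as one sees by mollifying $p$. Thus $\nabla(r\Dm p)$ is symmetric if and only if $\Dm p\otimes\nabla r$ is.

\subsection{Identifiability and transfer}

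\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis on $\nu$ says that $\Dm\nu=A^p\nu$ in distributions. By Lemma~\ref{lem:ucp}, $\nu$ has a $C^m$ density solving \eqref{eq:sys}. So let $w$ be a $C^m$ solution, nonnegative if $d=1$. We show that $r=w/p$ is constant. For $m=1$ the equation says $\nabla r=0$.

Let $d=1$ and $m=2$. The Wronskian is constant, so $r'=c/p^2$. The integral of $p^{-2}$ diverges at both ends of the interval $\Omega$. At an infinite end this is because $p$ is integrable, and at a finite end $b$ it is because $p=O(|x-b|)$. Since $r\ge0$, we get $c=0$.

Let $d,m\ge2$. The tensor $r\Dm p=\Dm w$ has a symmetric gradient. By \eqref{eq:curl} and Lemma~\ref{lem:key}, $\Dm p\otimes\nabla r=0$ on $\Omega$. Now $\Dm p$ does not vanish identically on $\Omega$. Otherwise $p$ would agree there with a nonzero polynomial of degree less than $m$, the boundary condition would force $\Omega=\R^d$, and $p$ would not be integrable. So $r$ equals a constant $c$ on some ball. Lemma~\ref{lem:ucp}, applied to $w-cp$, finishes the proof.
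\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Extend $F=q\Sc_m^p$ by zero to an integrable function on $\R^d$. Taking sines and cosines for $g$ shows that its Fourier transform $\hat F(\xi)$ is a multiple of $\xi^{\otimes m}$ for each $\xi\ne0$. So $\hat F(\xi)\otimes\xi$ is symmetric, and hence so is $\nabla F$. On $\Omega$ we have $F=(-1)^m r\Dm p$ with $r=q/p$. By \eqref{eq:curl} and Lemma~\ref{lem:key}, $\nabla r=0$ on a dense set. Thus $r$ is constant, and the constant is $1$.
\end{proof}

\subsection{The construction on the line}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
We study the equation $y^{(m)}=Vy$. Let $I=(\pi/8,\pi/4)$.

\medskip\noindent\emph{Step 1: a periodic pair.}
We find a continuous $\pi$-periodic $V$, nowhere differentiable on $I$, with a $\pi$-periodic solution $p_0>0$ and a nonzero solution $u_0$ satisfying $u_0(x+\pi)=-u_0(x)$. The roughness of $V$ is used in Step 2 and removed in Step 3.

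Fix an even $\pi$-periodic $\sigma\in C^m$ that vanishes near $\pi/2$ and whose $m$-th derivative is nowhere differentiable on $I$. If $F$ is smooth and has no zero on $I$, then on $I$ the function $(Fe^{\delta\sigma})^{(m)}/(Fe^{\delta\sigma})$ is $\delta\sigma^{(m)}$ plus a $C^1$ function. Both potentials below have this form, with a small $\delta>0$.

\emph{Even $m\ge4$.} For $0\le t\le3/5$ let $y_t=(1+t\cos2x)e^{\delta\sigma}$ and $V_t=y_t^{(m)}/y_t$. On $\pi$-antiperiodic functions, $(-1)^{m/2}(\partial^m-V_t)$ is self-adjoint and bounded below, with compact resolvent. Its lowest eigenvalue is continuous in $(t,\delta)$. At $t=\delta=0$ it equals $1$. At $t=3/5$, $\delta=0$ it is negative, because the Rayleigh quotient of $\cos x$ is
\[
1-\frac{2^m}{2\pi}\int_0^{2\pi}\frac{t\cos\theta\,(1+\cos\theta)}{1+t\cos\theta}\,d\theta=1-\frac{2^m}{6}.
\]
So for small $\delta>0$ the eigenvalue vanishes at some $t$. Take $V=V_t$, $p_0=y_t$, and a real eigenfunction $u_0$.

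\emph{Odd $m\ge3$.} Let $u_0=(\cos x+3^{-m}\cos3x)e^{\delta\sigma}$ and $V=u_0^{(m)}/u_0$. For $\delta=0$,
\[
V=\pm\frac{2\sin2x}{1+3^{-m}(2\cos2x-1)},\qquad \|V\|_\infty\le\frac94 .
\]
Since $\sigma$ vanishes near the zeros of $u_0$, for small $\delta$ the function $V$ is continuous, odd and $\pi$-periodic, with $\|V\|_\infty\le5/2$. For an odd $\pi$-periodic $g$, let $\mathcal Ig$ be its periodic $m$-fold antiderivative of mean zero, which is even. By Fourier series and Cauchy--Schwarz,
\[
\|\mathcal Ig\|_\infty\le\Big(\sum_{k\ne0}(2k)^{-2m}\Big)^{1/2}\|g\|_\infty\le0.18\,\|g\|_\infty .
\]
Thus $y\mapsto1+\mathcal I(Vy)$ is a contraction, with constant $0.45$, on continuous even $\pi$-periodic functions. Its fixed point $p_0$ solves the equation, and $\|p_0-1\|_\infty\le0.45/0.55<1$.

\medskip\noindent\emph{Step 2: the endpoint map is a submersion.}
The \emph{jet} of $y$ is $(y,y',\dots,y^{(m-1)})$. Let $J\in\R^{2m}$ be the pair of jets of $(p_0,u_0)$ at $0$. For $U\in L^1(0,2\pi)$, solve $y^{(m)}=Uy$ with these two initial jets, and let $\Phi(U)$ be the pair of jets at $2\pi$. The map $\Phi$ is smooth, and $\Phi(V)=J$. Put
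\[
\omega(z,y)=\sum_{j=0}^{m-1}(-1)^jz^{(j)}y^{(m-1-j)},\qquad\text{so that}\qquad \omega(z,y)'=zy^{(m)}-(-1)^mz^{(m)}y .
\]
For even $m$, $\omega$ is constant along any pair of solutions. Also $\omega(p_0,u_0)=0$, since it changes sign under a shift by $\pi$. So $\Phi$ takes values in the smooth hypersurface $\mathcal M=\{\omega=0\}\setminus\{0\}$. For odd $m$ put $\mathcal M=\R^{2m}$. We claim that $d\Phi(V)$ maps $C_c^\infty(0,2\pi)$ onto the tangent space of $\mathcal M$ at $J$.

Every linear functional on pairs of jets at $2\pi$ has the form $\omega(z_1,\cdot)+\omega(z_2,\cdot)$ for unique solutions $z_1,z_2$ of $z^{(m)}=(-1)^mVz$. The variation $\dot y$ of a solution $y$ in the direction $\phi$ has zero initial jet and satisfies $\dot y^{(m)}=V\dot y+\phi y$. So the functional takes the value $\int\phi\,(z_1p_0+z_2u_0)$ on $d\Phi(V)\phi$. It annihilates the range exactly when $(z_1,z_2)=h\cdot(-u_0,p_0)$ for some $h\in C^m$. It therefore suffices to show that $h=0$ for odd $m$ and that $h$ is constant for even $m$. By uniqueness for linear equations, it is enough to do so on one interval.

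For $y\in\{p_0,u_0\}$ we have
\begin{equation}\label{eq:h1}
\sum_{j=1}^m\binom mjh^{(j)}y^{(m-j)}=\big((-1)^m-1\big)Vhy .
\end{equation}
Let $W_k=p_0u_0^{(k)}-u_0p_0^{(k)}$. Combining the two equations gives
\begin{equation}\label{eq:h2}
\sum_{j=1}^{m-1}\binom mjh^{(j)}W_{m-j}=0 .
\end{equation}
From $W_m=0$ and $W_k'=W_{k+1}+p_0'u_0^{(k)}-u_0'p_0^{(k)}$ we get $W_k\in C^{m-k+1}$ for $1\le k<m$, and $W_{m-1}''+VW_1\in C^1$. Since $p_0,u_0$ are independent solutions, $W_1\ne0$ on some subinterval of $I$. We work there. Solving \eqref{eq:h2} for $h^{(m-1)}$ shows that $h\in C^{m+1}$.

For odd $m$, \eqref{eq:h1} with $y=p_0$ now gives $Vh\in C^1$. As $V$ is nowhere differentiable, $h=0$. For even $m\ge4$, differentiate \eqref{eq:h1} with $y=p_0$ once and \eqref{eq:h2} twice. Discarding the terms that are $C^1$ gives, respectively,
\[
h^{(m+1)}+mVh'\in C^1,\qquad h^{(m+1)}-Vh'\in C^1 .
\]
So $Vh'\in C^1$, and $h'=0$. This proves the claim.

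\medskip\noindent\emph{Step 3: decay.}
Choose $\phi_1,\dots,\phi_k\in C_c^\infty(0,2\pi)$, with $k=\dim\mathcal M$, so that $c\mapsto\Phi(V+\sum c_i\phi_i)$ is a local diffeomorphism into $\mathcal M$ at $c=0$. Replace $V$ by a function $V_*\in C_c^\infty(0,2\pi)$ close to it in $L^1$. This changes the map arbitrarily little in $C^1$. By the inverse function theorem, the image of a small ball of parameters $c$ still contains a neighborhood of $J$. If the ball and $\|V_*-V\|_{L^1}$ are small enough, the first solution stays positive on $[0,2\pi]$. Since $\mathcal M$ is a cone, we obtain $0<\theta<1$ and $V_\pm\in C_c^\infty(0,2\pi)$ with $\Phi(V_\pm)=\theta^{\pm1}J$.

Define a smooth $U$ on $\R$ by repeating $V_+$ on each period to the right of $0$ and $V_-$ on each period to the left. The solutions $p,u$ of $y^{(m)}=Uy$ with jets $J$ at $0$ have jets $\theta^{|n|}J$ at $2\pi n$. Hence $p$ is positive and decays exponentially, and $|p^{(j)}|+|u^{(j)}|\le C_jp$ for every $j$. Normalizing $p$ and $q=p+u/(2C_0)$ gives the required densities.
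\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $Jw=(\partial^\alpha w)_{|\alpha|<m}$. Along a polygonal path, \eqref{eq:sys} is a linear ordinary differential equation for $Jw$ with continuous coefficients. For a polygonal loop $\gamma$ based at $0$, let $T^p_\gamma(x)$ be its transport matrix around $x+\gamma$. This matrix is continuous in $x$ and fixes $Jp(x)$.

Fix $x_0$. A vector fixed by all $T_\gamma^p(x_0)$ has path-independent transport, so it is the jet of a global solution. By Theorem~\ref{thm:main} it is a multiple of $Jp(x_0)$. As the jet space has finite dimension, finitely many loops $\gamma_i$ already have this line as their common fixed space. By continuity of singular values, for $x$ near $x_0$ and every vector $j$,
\[
\operatorname{dist}\big(j,\R\,Jp(x)\big)\le C\sum_i|T^p_{\gamma_i}(x)j-j| .
\]
Let $e(x)=\sum_i\int_{x+\gamma_i}\|R\|\,ds$. If $e(x)\le1$, Gr\"onwall's inequality gives $\|T^p_{\gamma_i}(x)-T^q_{\gamma_i}(x)\|\le Ce(x)$, with $C$ independent of $q$. Take $j=Jq(x)$, which is fixed by each $T^q_{\gamma_i}(x)$. The angle between the lines spanned by $Jq(x)$ and $Jp(x)$ is then $O(e(x))$. So $|Jq/q-Jp/p|\le Ce(x)$ when $e(x)$ is below a constant, and in all cases $\min\{1,\|\Sc_k^p-\Sc_k^q\|\}\le Ce(x)$.

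Square this and integrate over a neighborhood of $x_0$. By Cauchy--Schwarz and Fubini, the right side is bounded by a multiple of $\int\|R\|^2$ over a fixed compact set, where $p$ is bounded below. Finitely many such neighborhoods cover $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $x_0=0$ and $s=\nabla\log p$. Then $R=\nabla v+sv^\top+vs^\top+vv^\top$, and $\nabla v$ is symmetric. For $T=p\,(|v|^2I-vv^\top)$ we compute
\begin{equation}\label{eq:div}
\dv T=p\big(|v|^2s-(s\cdot v)v+(\nabla v)v-(\dv v)v\big)=p\,\big(Rv-(\tr R)v\big).
\end{equation}
The nonlinear term $vv^\top$ of $R$ cancels on the right, so the identity is exact.

Let $e=x/\rho$, $v_\perp=v-(e\cdot v)e$ and $M=(e\cdot v)I-\frac12(ev^\top+ve^\top)$. Then
\[
\|M\|^2=(d-1)|v|^2-(d-\tfrac32)|v_\perp|^2 .
\]
For $0\le\psi\in C_c^\infty(0,\infty)$, testing \eqref{eq:div} against the field $\psi(\rho)x$ gives
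\[
\E_p[\psi\rho\,\langle R,M\rangle]=\E_p\big[(d-1)\psi|v|^2+\rho\psi'|v_\perp|^2\big].
\]
Since $\rho^2\|R\|^2\ge2\rho\langle R,M\rangle-\|M\|^2$, we obtain
\[
\E_p[\psi\rho^2\|R\|^2]\ge(d-1)\E_p[\psi|v|^2]+\E_p\big[\big((d-\tfrac32)\psi+2\rho\psi'\big)|v_\perp|^2\big].
\]
Take $\psi=\rho^\beta\chi_L$, where $0\le\chi_L\le1$ is a cutoff equal to $1$ on $[1/L,L]$ with $|\rho\chi_L'|\le C$. Because $d-\frac32+2\beta\ge0$, the last term is at least $-2C\,\E_p[\rho^\beta|v|^2;\ \rho\notin[1/L,L]]$. This tends to $0$ as $L\to\infty$, which proves the inequality.

For sharpness, let $\gamma=(d+\beta)/3$, and let $p$ be a smooth positive density proportional to $\rho^\gamma$ on $1\le\rho\le e^L$. Fix $0\neq\chi\in C_c^\infty(0,1)$. Take $q\propto p\,e^{\epsilon h(\rho)}$ with $h'=\rho^{-2\gamma}\chi(L^{-1}\log\rho)$. To first order in $\epsilon$, the matrix $R$ has $d-1$ tangential eigenvalues $\epsilon h'/\rho$ and the radial eigenvalue
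\[
\epsilon\,(h''+2\gamma h'/\rho)=\epsilon L^{-1}\rho^{-2\gamma-1}\chi'(L^{-1}\log\rho).
\]
As $\epsilon\to0$, the ratio $\E_p[\rho^{\beta+2}\|R\|^2]/\E_p[\rho^\beta|v|^2]$ tends to $d-1+L^{-2}\int\chi'^2/\int\chi^2$. Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
All constants depend only on $m$ and $\kappa$. It suffices to treat $d=2$. Indeed, we can apply that case to the coordinates $(x_i,x_{i+1})$ with the others fixed, integrate, and sum over $i<d$. Each entry of $R$ is then counted at most twice. The planar argument does not use normalization or integrability of $q$, and is homogeneous in $p$. So we may assume that $f$ attains its minimum $0$ at the origin. Then $|x|/\kappa\le|\nabla f(x)|\le2\kappa|x|$.

\medskip\noindent\emph{Step 1: reduction to a linear estimate.}
Put $\mathcal Lr=\Dm(pr)-r\Dm p$. Suppose that $p\le C$ on a disc $B$, and that
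\begin{equation}\label{eq:lin}
\min_c\|r-c\|_{C^1(B)}\le K\|\mathcal Lr\|_{L^2(B)}\qquad\text{for all }r\in H^m(B).
\end{equation}
Here $H^m(B)\subset C^1(\bar B)$ because $m\ge3$. For $r=q/p$ we have $\mathcal Lr=prR$, so the right side is at most $\eta\sup_Br$ with $\eta=CK\|R\|_{L^2(B)}$. If $\eta\le1/4$, then $\inf_Br\ge\frac12\sup_Br$, and $|v|=|\nabla r|/r\le2\eta$. In all cases,
\begin{equation}\label{eq:nonlin}
\min\{1,\sup\nolimits_B|v|\}\le CK\|R\|_{L^2(B)} .
\end{equation}

\noindent\emph{Step 2: the tails.}
Let $|z|\ge L$ for a large constant $L$, and put $\lambda=|\nabla f(z)|$. Rescale $B(z,1/\lambda)$ to the unit disc $B$, rotate, and divide $p$ by $p(z)$. In the new coordinates,
\[
p(y)=\exp\big(y_1-\lambda^{-2}g(y)\big),\qquad g=\tfrac12y^\top Qy+O(1/\lambda)\ \text{ in }C^{m+1}(B),
\]
where $\kappa^{-1}I\preceq Q\preceq2\kappa I$. Let $a_k=\partial_1^{m-k}\partial_2^kp/p$. Then, in $C^1(B)$,
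\[
a_0=1+O(\lambda^{-2}),\qquad a_1=O(\lambda^{-2}),\qquad a_2=-\lambda^{-2}\big(Q_{22}+O(1/\lambda)\big).
\]
Let $E_k$ be the corresponding entries of $\mathcal Lr$. By \eqref{eq:curl},
\[
\partial_2E_k-\partial_1E_{k+1}=p\,(a_{k+1}\partial_1r-a_k\partial_2r),\qquad k=0,1 .
\]
This is a linear system for $p\nabla r$ with determinant $a_0a_2-a_1^2=-\lambda^{-2}(Q_{22}+O(1/\lambda))$. For large $L$ its inverse matrix has $C^1$ norm $O(\lambda^2)$. Hence $\|\nabla r\|_{H^{-1}(B)}\le C\lambda^2\|\mathcal Lr\|_{L^2(B)}$.

The Ne\v{c}as inequality states that $\|r-c\|_{L^2(B)}\le C\|\nabla r\|_{H^{-1}(B)}$, where $c$ is the mean of $r$ \citep[Chapter IV]{BF}. The function $w=p(r-c)$ satisfies $\Dm w=A^pw+\mathcal Lr$, so $\|w\|_{H^m}\le C(\|w\|_{L^2}+\|\mathcal Lr\|_{L^2})$. This proves \eqref{eq:lin} in the new coordinates with $K=C\lambda^2$. In the original coordinates, \eqref{eq:nonlin} gives
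\begin{equation}\label{eq:tail}
\min\{\lambda^2,|v(z)|^2\}\le C\lambda^{6-2m}\cdot\lambda^2\int_{B(z,1/\lambda)}\|R\|^2 ,
\end{equation}
and $\lambda^{6-2m}\le1$.

\medskip\noindent\emph{Step 3: the center.}
We claim that \eqref{eq:lin} holds on $B=B(0,2L)$ with a constant $K$. Otherwise there are admissible $p_n$ and functions $w_n$, orthogonal to $p_n$ in $L^2(B)$, with $\|w_n\|_{H^m}=1$ and $\Dm w_n-A^{p_n}w_n\to0$ in $L^2$. Along a subsequence, $p_n\to p_\infty>0$ in $C^m(\bar B)$ and $w_n\to w$ in $H^{m-1}$. The equation upgrades the latter to convergence in $H^m$. So $w$ is a nonzero solution of \eqref{eq:sys} for $p_\infty$, orthogonal to $p_\infty$. Apply the linear estimate of Step 2 to $w_n/p_n$ at a fixed point with $|z|=L$. It shows that $w/p_\infty$ is constant on a small disc. By Lemma~\ref{lem:ucp} it is constant on $B$, a contradiction.

Now multiply \eqref{eq:tail} by $p(z)$ and integrate over $|z|\ge L$. On each disc $B(z,1/\lambda)$, both $p$ and $|\nabla f|$ vary by bounded factors. So by Fubini the right side integrates to at most $C\int p\|R\|^2$. Adding \eqref{eq:nonlin} for $B(0,2L)$, we get
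\begin{equation}\label{eq:plane}
\int p\,\min\{1+|x|^2,|v|^2\}\le C\int p\,\|R\|^2 .
\end{equation}
This proves the first assertion.

\medskip\noindent\emph{Step 4: removing the truncation.}
Under the assumption on $q$, we have $|v(x)|\le b+C|x|$, where $b=|v(0)|=|\nabla\log q(0)|$. If $b$ is at most a large constant, \eqref{eq:plane} suffices. Otherwise $\int p|v|^2\le Cb^2$, and we bound $\int p\|R\|^2$ from below.

For $|x|\le1/2$ and $0\le t\le1$, let $\psi(t)=q(x+tv(0)/b^2)/q(x)$. Then $\psi(t)=e^t+O(1/b)$. For a fixed nonnegative bump function $\phi$ on $(0,1)$, integration by parts gives $\int\psi^{(m)}\phi=\int e^t\phi+O(1/b)\ge c>0$. Therefore $\int_0^1\|A^q(x+tv(0)/b^2)\|\,dt\ge cb^m$. Integrate over $x$ and use that $A^p$ is bounded on $B(0,1)$. We get $\int_{B(0,1)}\|R\|\ge cb^m$, and so $\int p\|R\|^2\ge cb^{2m}\ge cb^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
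Write $y=(y_1,y')$. Let $\eta(y')=\exp(-1/(|y'|^2-1))$ for $|y'|>1$ and $\eta=0$ otherwise. Put $F_\epsilon(y)=\epsilon+y_1^2+\eta(y')$ for $0<\epsilon\le1$. Let $\chi$ be a smooth cutoff equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. For $|z|\ge4$ and $y=x-z$, define
\[
q(x)\propto\big(p(z)F_\epsilon(y)\big)^{\chi(y)}\,p(x)^{1-\chi(y)} .
\]
For $|y|\ge3$, both $v$ and $R$ vanish. For $2\le|y|\le3$, $F_\epsilon$ is bounded below, so $\|R\|=O(|z|^m)$ uniformly in $\epsilon$. For $|y|<2$ we have $A^q=\Dm\eta/F_\epsilon$, because $m\ge3$. Integrating first in $y_1$,
\[
\int_{|y|<2}\|A^q\|^2\le\frac\pi2\int_{1<|y'|<2}\|\Dm\eta\|^2\,\eta^{-3/2}\,dy'<\infty .
\]
Thus $\E_p[(1+|x|)^N\|R\|^2]\le C_N|z|^{2m+N}e^{-(|z|-3)^2/2}$ uniformly in $\epsilon$.

On the cylinder $|y_1|,|y'|<1$ we have $v_1=x_1+2y_1/(\epsilon+y_1^2)$. So for fixed $z$, $\E_p|v|\to\infty$ as $\epsilon\to0$. Let $|z_n|\to\infty$ and choose $\epsilon_n$ small enough.
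\end{proof}

\subsection{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Regularity and continuation]\label{lem:ucp}
Let $A$ be a continuous tensor field on a connected open set. A locally finite signed measure solving $\Dm w=Aw$ in distributions has a $C^m$ density. If this density vanishes on a ball, it vanishes identically.
\end{lemma}

\begin{proof}
A distribution whose gradient is a locally finite measure is a locally integrable function. Applying this repeatedly gives $w\in L^1_{\rm loc}$. Whenever $w\in L^s_{\rm loc}$, the equation gives $w\in W^{m,s}_{\rm loc}$. After finitely many Sobolev embeddings, $w$ is continuous. Then $\Dm w$ is continuous, so $w\in C^m$.

On each line segment, $w$ solves a linear ordinary differential equation of order $m$. So the set where all derivatives of order less than $m$ vanish is open. It is also closed.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:key}
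Let $d,m\ge2$, let $p$ be $m$-regular, and let $r\in C^1(\Omega)$. If the tensor $\Dm p\otimes\nabla r$ is symmetric at every point of $\Omega$, then it vanishes identically.
\end{lemma}

\begin{proof}
Suppose that the open set $O=\{x\in\Omega:\Dm p\ne0,\ \nabla r\ne0\}$ is nonempty. At a point of $O$, put a vector $\tau\perp\nabla r$ and the vector $\nabla r$ in the last two modes, and exchange them. This shows that $\Dm p$ vanishes when contracted with $\tau$. Hence $\Dm p=\mu\,(\nabla r)^{\otimes m}$ on $O$, with $\mu\neq0$.

Let $P_x$ be the Taylor polynomial of $p$ of degree $m-1$ at $x$, viewed as a polynomial in a variable $y\in\R^d$. The map $x\mapsto P_x$ is $C^1$. Its derivative in a direction $e$ telescopes to
\begin{equation}\label{eq:taylor}
\partial_eP_x(y)=\frac{\Dm p(x)[y-x,\dots,y-x,e]}{(m-1)!}.
\end{equation}
On $O$ this equals $\partial_er(x)\,K_x(y)$, where
\[
K_x(y)=\frac{\mu(x)}{(m-1)!}\,\langle\nabla r(x),y-x\rangle^{m-1}.
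\]
Since $m\ge2$, the zero set of $K_x$ is the hyperplane $H(x)$ through $x$ normal to $\nabla r(x)$.

\medskip\noindent\emph{The level sets are flat.}
Let $z\in O$, and choose orthonormal coordinates with $e_d$ parallel to $\nabla r(z)$. Near $z$, use $(x',t)=(x_1,\dots,x_{d-1},r(x))$ as a $C^1$ chart onto a box, with inverse $x_d=\varphi(x',t)$. In this chart $P_x$ depends only on $t$, and its $t$-derivative is $K_x$. So $K_x$, and with it $H(x)$, depends only on $t$. As $x\in H(x)$, each level set lies in a hyperplane, which means that $\varphi$ is affine in $x'$. Then $\partial_t\varphi=1/\partial_dr$ is affine in $x'$ too.

We conclude that on a neighborhood of $z$ in $H(z)$, the quantities $r$, $P_x$ and $K_x$ are constant, and the reciprocal of the normal derivative of $r$ is affine.

\medskip\noindent\emph{The level sets do not end.}
Put $H=H(z)$, with unit normal $n$. Let $Z$ be the component containing $z$ of the set $\{x\in H\cap O:\nabla r(x)\parallel n\}$. By the previous step $Z$ is open in $H$. Moreover, for a single affine function $\ell$ on $H$,
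\[
r=r(z),\qquad P_x=P_z,\qquad \ell\,\nabla r=n,\qquad \partial_nP_x=(\partial_nr)K_z\qquad\text{on }Z .
\]
Let $x_*$ be a limit point of $Z$. Then $P_{x_*}=P_z\ne0$. The Taylor polynomial vanishes at points of $\partial\Omega$, so $x_*\in\Omega$, and all four identities hold at $x_*$ by continuity. The third shows that $\nabla r(x_*)$ is a nonzero multiple of $n$. The fourth and \eqref{eq:taylor} then give $\Dm p(x_*)\ne0$. Hence $x_*\in Z$, and therefore $Z=H$.

\medskip\noindent\emph{Contradiction.}
We have shown that for every $z\in O$, the whole hyperplane $H(z)$ lies in $\Omega$, with $r=r(z)$ and $p=P_z$ on it. Move $z$ along a short segment in the direction $n$. The values $r(z)$ are distinct, so the hyperplanes are disjoint. They are therefore parallel, and they fill a slab. On each of them $p$ is a positive polynomial in $d-1\ge1$ variables, and so has infinite integral. By Fubini, $\int p=\infty$, which is impossible.
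\end{proof}

\end{document}
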